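# Fibonacci Search with Multiple Probes on Planar Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fibonacci search finds the minimum of a convex function among $n$ collinear points with $O(\log n)$ evaluations. We study the same problem for an arbitrary set $S$ of $n$ points in the plane, when exact function values are available only at points of $S$ and derivatives are not available.

We give one search that, on every planar set, uses at most $O(\log^2 n)$ times the worst-case number of probes of the best search for that set. If $S$ has no empty convex polygon with more than $h$ vertices, the search uses $O(h2^h\log n)$ probes. An exponential dependence on $h$ is unavoidable, although $O(h\log n)$ probes suffice when subgradients are given. For fixed $h$ and $k$ simultaneous probes per round, the optimal number of rounds is $\Theta(1+\log n/\log(k+1))$. Once $k$ is large in terms of $h$, we determine the leading constant up to a factor $2+\varepsilon$.

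**Keywords:** *Fibonacci search, convex function, parallel search, empty convex polygon, Helly number*

## 1 Introduction

Let $S$ be a set of $n\ge2$ points in the plane, and let $f$ be an unknown convex function on its convex hull $\operatorname{conv}S$. A *probe* at $x\in S$ returns the exact value $f(x)$. A *$k$-search* is a deterministic procedure that knows $S$ and makes at most $k$ probes in each round. It must end by naming a probed point that minimizes $f$ over $S$. Let $R_k(S)$ be the least worst-case number of rounds of a $k$-search. Thus $R_1(S)$ counts sequential probes.

On a line the problem is classical. Kiefer [9] treated $k=1$, and Avriel and Wilde [2] and Karp and Miranker [8] treated simultaneous probes. Lin and Tsai [11] describe the $k$-probe search of a convex function by its shrinking factor, which is about $2/k$ for large $k$. We ask on which point sets such a search exists at all.

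There is an evident obstacle. A set $H\subseteq S$ is a *hole* if $S\cap\operatorname{conv}H=H$ and every point of $H$ is a vertex of $\operatorname{conv}H$. The minimum can hide at any point of a hole. Let $h(S)$ be the largest size of a hole; this is also the Helly number of $S$ [6]. It is at most 4 for the integer points of a convex region and at most 6 for Horton sets [7]. For rectangular grids of points $(\alpha^i,\alpha^j)$ it is bounded in terms of $\alpha>1$ [1].

If probes also return subgradients, holes are essentially the only obstacle. The centerpoint method of Basu and Oertel [4] then takes $O(h(S)\log n)$ probes, and $h(S)$ subgradients certify optimality [3]. Har-Peled, Jones and Rahul [5] also minimize over planar sets, again using derivatives.

With values alone, Veselov et al. [14] obtain a logarithmic bound for the integer lattice in fixed dimension. Larson et al. [10] handle arbitrary finite subsets of the lattice, but their method may evaluate every point. We know of no earlier bound for values alone in terms of $h(S)$. The difficulty is that a general set contains neither midpoints nor nearby points from which to estimate a gradient.

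In this paper we introduce a number $\sigma(S)$ that determines $R_1(S)$ up to logarithmic factors for every planar set (Theorem 1). We show that its worst-case growth is exponential in $h(S)$ (Theorems 2 and 3), and then treat multiple probes (Theorem 4). No general position is assumed. We begin with three observations.

For a point $x$ and a finite set $Y$, put
$$C(x,Y)=\Big\{x+\sum_{y\in Y}\lambda_y(x-y):\ \lambda_y\ge0\Big\}.$$
If $x\notin\operatorname{conv}Y$, then $z\in C(x,Y)$ exactly when $x\in\operatorname{conv}(Y\cup\{z\})$. The following rule is standard, and is used in [10, 14].

**Observation 1** *If $f(y)\le f(x)$ for all $y\in Y$, then $f(z)\ge f(x)$ for all $z\in S\cap C(x,Y)$.*

*Proof.* Put $\Lambda=\sum\lambda_y$. Then $(1+\Lambda)x=z+\sum\lambda_yy$, so $(1+\Lambda)f(x)\le f(z)+\Lambda f(x)$. □

We *discard* a point when the answers prove that some probed point is at least as good. Once all of $S$ is discarded, the best probed point is a minimizer.

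Call an ordering $x_1,\dots,x_n$ of $S$ *convex* if no point lies in the convex hull of the earlier ones. The index $i$ is the *rank* of $x_i$, and the *shadow* of $x_i$ is
$$C_i=C(x_i,\{x_1,\dots,x_{i-1}\}).$$
It contains $x_i$ and no earlier point. The *shadow number* $\sigma=\sigma(S)$ is the least integer such that, in every convex ordering, at most $\sigma$ of the shadows suffice to cover $S$. Clearly $\sigma\le n$.

**Observation 2 (Hidden minimum)** *There is a number $M\ge1$, depending only on $S$, with the following property. For every convex ordering and every $z\in S$, some convex function $f_z$ has $z$ as its only minimizer in $S$ and satisfies $f_z(x_i)=M^i$ whenever $z\notin C_i$.*

*Proof.* Consider all ways of writing a point of $S$ as a convex combination of affinely independent points of $S$. Let $1/M$ be the least positive coefficient that occurs. Set $v(z)=0$, and $v(x_j)=M^j$ for $x_j\ne z$. Define
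$$f_z(p)=\min\Big\{\sum_j\lambda_jv(x_j):\ p=\sum_j\lambda_jx_j,\ \sum_j\lambda_j=1,\ \lambda_j\ge0\Big\}.$$
This function is convex, vanishes at $z$, and is positive elsewhere. The minimum in its definition is attained on an affinely independent support.

Suppose $z\notin C_i$. Then $x_i\notin\operatorname{conv}\{z,x_1,\dots,x_{i-1}\}$. So an affinely independent representation of $x_i$ either consists of $x_i$ alone, or uses some $x_j\ne z$ with $j>i$. Its cost is $M^i$ in the first case and at least $M^{i+1}/M$ in the second. □

The next observation takes the place of the principle of balance in [11]. It places the probes so that every outcome discards a fixed share of the candidates.

**Observation 3 (Balanced polygon)** *For every nonempty $V\subseteq S$ there is a nonempty $T\subseteq S$ such that every point of $T$ is a vertex of $\operatorname{conv}T$, $|T|\le8\sigma+1$, and*
$$|V\cap C(x,T)|\ge\frac{|V|}{2\sigma}\qquad\text{for every }x\in T.$$
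*It can be found with a number of arithmetic operations polynomial in $n$, without knowing $\sigma$.*

*Proof.* We first ignore the bound on $|T|$. Put $S_n=S$. For $i=n,\dots,1$, let $x_i$ be a vertex of $\operatorname{conv}S_i$ that minimizes $|V\cap C(x_i,S_i)|$, and put $S_{i-1}=S_i\setminus\{x_i\}$. This gives a convex ordering with shadows $C_i=C(x_i,S_i)$.

Choose $i$ for which $m=|V\cap C_i|$ is largest. Since at most $\sigma$ shadows cover $V$, we have $m\ge|V|/\sigma$. Let $U$ be the vertex set of $\operatorname{conv}S_i$. By the choice of $x_i$,
$$|V\cap C(x,U)|=|V\cap C(x,S_i)|\ge m\qquad\text{for all }x\in U.$$
If $|U|\le2$, take $T=U$.

Otherwise orient the polygon $U$ counterclockwise. Say that $z$ *sees* a directed segment $pq$ if $\det(p-z,q-z)\le0$. We use three facts.

1. A point lies in $C(x,U)$ exactly when it sees both edges at $x$. The same holds for any polygon formed by at least three vertices of $U$.
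2. The edges seen by a point $z$ are consecutive. Hence $z$ has at most two *turning vertices*, meaning vertices at which it sees exactly one of the two edges.
3. If $z$ sees every edge of a boundary path $p_0,\dots,p_\ell$, then it sees the chord $p_0p_\ell$. Indeed,
$$\det(p_0-z,p_\ell-z)=\sum_{j<\ell}\det(p_j-z,p_{j+1}-z)-2\operatorname{area}(p_0\cdots p_\ell)\le0.$$

Let the weight of a vertex be the number of points of $V$ for which it is a turning vertex. The total weight is at most $2|V|$. Keep one vertex and walk once around the polygon. Keep the current vertex whenever the weight met since the last kept vertex, including the current weight, exceeds $m/4$.

This keeps at most $1+8|V|/m\le8\sigma+1$ vertices. If fewer than three were kept, add vertices until there are three. Call the resulting set $T$. The weight strictly between two consecutive vertices of $T$ is at most $m/4$.

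Fix $x\in T$. All but at most $m/2$ points of $V\cap C(x,U)$ have no turning vertex strictly between $x$ and either of its neighbors in $T$. Such a point sees all edges of the two boundary paths joining $x$ to these neighbors. By facts 3 and 1, it lies in $C(x,T)$. Thus $|V\cap C(x,T)|\ge m/2$. □

For collinear points, $T$ can be taken to be two interior points. Comparing them discards the ray beyond the worse one, as in the classical search. In the plane we instead look for a local *maximum* of $f$ along the polygon $T$.

## 2 Main Results

We first treat one probe per round.

**Theorem 1 (Planar Fibonacci search)** *For every planar set $S$ of $n$ points,*
$$\sigma\ \le\ R_1(S)\ \le\ (2\sigma\ln n+1)\big(2\lceil\log_2(8\sigma+1)\rceil+1\big).$$
*The upper bound is attained by a search that only compares function values and uses polynomially many arithmetic operations.*

*Proof.* Take a convex ordering in which $\sigma$ shadows are needed to cover $S$, and answer a probe at $x_i$ by $M^i$. After fewer than $\sigma$ probes, some $z\in S$ lies in none of the shadows of the probed points. In particular $z$ is unprobed. By Observation 2 all answers agree with $f_z$, so no probed point is a correct output. This proves the lower bound.

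For the upper bound, let $V$ be the set of points not yet discarded. One *step* of the search is as follows.

Find $T$ as in Observation 3, and put $N=|T|$. List its vertices in cyclic order as $t_i$, with indices modulo $N$, and write $g(i)=f(t_i)$. We maintain integers $a<c<b$ with
$$g(c)\ge\max\{g(a),g(b)\}.$$
Start by probing $t_0$ and setting $(a,c,b)=(0,N,2N)$.

Suppose that $b-c$ is the longer of the two gaps and is at least 2; the other case is symmetric. Probe $t_e$, where $e=c+\lfloor(b-c)/2\rfloor$. Continue with $(a,c,e)$ if $g(e)\le g(c)$, and with $(c,e,b)$ otherwise. Two such probes reduce the longer gap from $v$ to at most $\lceil v/2\rceil$. So both gaps equal 1 after at most $2\lceil\log_2N\rceil$ further probes.

Now $x=t_c$ is at least as high as its neighbors in $T$, and $C(x,T)=C(x,\{t_{c-1},t_{c+1}\})$. By Observation 1 we may discard $V\cap C(x,T)$. The step therefore multiplies $|V|$ by at most $1-1/(2\sigma)$, and $V$ is empty after at most $2\sigma\ln n+1$ steps. □

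The search is thus within a factor $O(\log(2\sigma)\log n)$ of optimal on every planar set. We next compare $\sigma$ with the size of holes. The proof repeatedly selects the best point of a shrinking region, an idea used for subgradient certificates in [3]. Without subgradients the process has to branch.

**Theorem 2 (Search with small holes)** *Every planar set with $h(S)=h$ satisfies*
$$h\le\sigma(S)\le2^h-1.$$
*Consequently $R_1(S)=O(h2^h\log n)$.*

*Proof.* Let $H$ be a largest hole. Any set $S'$ with $H\subsetneq S'\subseteq S$ has a hull vertex outside $H$. Removing such vertices one at a time gives a convex ordering that begins with $H$. In this ordering each point of $H$ lies only in its own shadow. Hence $h\le\sigma$.

For the upper bound, fix any convex ordering. Call $(H,K)$ a *cell* if $K$ is a convex set, $H$ consists of the first $|H|$ points of $S\cap K$, and every point of $H$ is an extreme point of $K$. The set $K$ need not be closed.

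In a cell, $H$ is a hole. Indeed, a point of $S\cap\operatorname{conv}H$ lies in $K$ and cannot come later than all points of $H$, so it belongs to $H$. Thus $|H|\le h$.

Suppose that $S\cap K\ne H$, and let $x$ be the first point of $(S\cap K)\setminus H$. We construct convex sets $G_1,G_2$ such that

- each $G_i$ contains $H$ and has $x$ as an extreme point;
- $G_1\cup G_2\cup C(x,H)$ is the whole plane.

Each $G_i$ is an open half-plane together with a closed ray $r_i$ that starts at $x$ and runs along its boundary. Such a set is convex and has $x$ as an extreme point.

If $H$ is empty, take opposite half-planes and opposite rays. Otherwise $x\notin\operatorname{conv}H$, so the smallest wedge with apex $x$ containing $H$ has angle less than $\pi$. Let $r_1,r_2$ be its sides. If they differ, let $G_i$ use the half-plane that contains the interior of the wedge. If they coincide, use the two opposite half-planes. In both cases the uncovered points lie in the opposite wedge, which is $C(x,H)$.

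Both pairs $(H\cup\{x\},K\cap G_i)$ are cells. In particular, $x$ cannot exist when $|H|=h$. Also, $C(x,H)$ contains $x$ and is contained in the shadow of $x$.

It follows by downward induction on $|H|$ that $(S\cap K)\setminus H$ is covered by at most $2^{h-|H|}-1$ shadows. Indeed, we use the shadow of $x$ together with the covers for the two new cells. Applying this to the cell $(\emptyset,\mathbb R^2)$ completes the proof. □

The remaining lower bounds use the following *interval adversary*. Let $P\subseteq S$ be listed in the order of a linear function that is injective on $P$, and reserve $|P|$ consecutive ranks for it. The adversary keeps an interval of unprobed points, initially all of $P$.

When a round probes $j$ points of this interval, the adversary keeps the largest of the $j+1$ remaining pieces. It removes the other points one at a time from the two ends, giving each the highest unused rank. A probe at a point of rank $i$ is answered by $M^i$. The old and new interval sizes $a,a'$ satisfy
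$$a'+1\ge\frac{a+1}{j+1}.\tag{1}$$
When the search ends, the rest of the interval is ranked in the same way. No point of $P$ then lies in the convex hull of the earlier points of $P$. If the final interval was nonempty, the earliest point of $P$ is unprobed.

**Theorem 3 (Exponential cost of holes)** *For all integers $h\ge5$ and $n\ge2^h$, there is a planar set $S$ of $n$ points with*
$$h(S)\le h\qquad\text{and}\qquad R_1(S)\ge2^{h/2-3}\log_2n.$$
*Also, for every $D\ge1$ there is a planar set of $n=3\cdot2^D-2$ points with $h(S)\le2D+1$ and $R_1(S)\ge\sigma(S)>n/2$.*

*Proof.* Consider the tree whose root has three children, whose other inner nodes have two children, and whose leaves all have depth $D$. It has $L=3\cdot2^{D-1}$ leaves and $L-2$ inner nodes. Removing an inner node $x$ leaves three branches $A_0,A_1,A_2$.

We place the nodes in the plane so that every leaf is a hull vertex and, for every inner node $x$,
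$$\det(p-x,q-x)>0\qquad\text{whenever }p\in A_i,\ q\in A_{i+1},\tag{2}$$
with indices modulo 3.

Start with the root inside a triangle formed by its children. To give children to a leaf $x$, choose positively oriented coordinates in which $x=0$ and every other point has negative second coordinate. Place the children at $\eta(1,\delta)$ and $\eta(-1,\delta)$. They form $A_1$ and $A_2$, and the older points form $A_0$.

Condition (2) holds at $x$ if $\delta>0$ is small, and both children are hull vertices. If $\eta>0$ is then small enough, the earlier strict inequalities extend to the two children, and the other leaves remain hull vertices.

When the tree is complete, choose for each leaf a line that meets the hull only at that leaf. Replace the leaf by a *run* of at least $m$ points on this line. Make the runs so short that (2) still holds and all points outside a run lie strictly on one side of its line. This is the set $S$.

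Condition (2) has two consequences. First, $x$ is interior to every triangle with one vertex in each of its branches. Second, $x$ is outside the convex hull of any two branches. To see the latter, measure angles at $x$ from a point of $A_0$. The angles of $A_1$ lie in $(0,\pi)$, those of $A_2$ lie in $(\pi,2\pi)$, and each difference between them is less than $\pi$. So $A_1\cup A_2$ lies in a wedge of angle less than $\pi$. The other pairs are symmetric.

By the first consequence, a hole cannot meet all three branches of an inner node. Its points therefore belong to a single path of the tree. A path has at most $2D-1$ inner nodes and two leaves, and a hole has at most two points in a run. Hence $h(S)\le2D+3$, and $h(S)\le2D+1$ if every run is a single point.

Now rank the inner nodes first, in order of depth, and reserve a block of later ranks for each run. Answer probes at inner nodes by $M^{\text{rank}}$, and use a separate interval adversary on each run.

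The resulting ordering is convex. The points before an inner node lie in one of its branches. A point of a run is a convex combination only of points in that run.

Let $z$ be the earliest point of any run. We claim that $z$ lies in the shadow of no point $x\ne z$.

- If $x$ is later than $z$, this holds in every convex ordering.
- If $x$ is an inner node, then $z$ and the points before $x$ occupy at most two branches of $x$.
- If $x$ belongs to an earlier run, then $z$ is off the supporting line of that run. So $z$ cannot take part in a convex combination representing $x$.

In particular $\sigma(S)\ge L$. With runs of one point we have $n=2L-2$, which proves the second statement.

Suppose that some run receives fewer than $\log_2(m+1)$ probes. By (1), its earliest point $z$ is unprobed. By the claim and Observation 2, all answers agree with $f_z$, and the search fails. Therefore
$$R_1(S)\ge L\log_2(m+1).$$
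For the first statement take $D=\lfloor(h-3)/2\rfloor$, so that $3\cdot2^{h/2-3}\le L\le0.54\sqrt n$. Distribute $n-L+2$ points evenly among the runs. Then $m+1\ge\lfloor n/L\rfloor\ge\sqrt n$, and the bound follows. □

We turn to multiple probes. Let the *shrinking factor* $\rho_k(S)$ be the least $\rho$ with the following property. For every $V\subseteq S$, some round of at most $k$ probes discards all but at most $\rho|V|$ points of $V$, whatever $f$ is.

Say that a line *splits* a set if the set lies neither in the line nor in one of its two open half-planes. We use Matoušek's partition theorem [13] in the following form. There is an absolute constant $c$ such that, for every integer $r\ge2$, every planar set $W$ with $|W|\ge2r$ can be partitioned into at most $2r$ classes of size at most $2|W|/r$, with every line splitting at most $c\sqrt r$ classes.

**Theorem 4 (Planar search with multiple probes)** *Let $S$ be a planar set of $n$ points.*

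*(a) For every $k\ge1$,*
$$\frac{\log(n+1)}{\log(k+1)}\ \le\ R_k(S)\ \le\ 1+O\Big(\sigma\log(2\sigma)\,\frac{\log n}{\log(k+1)}\Big).$$

*(b) For every $h$ and $\varepsilon>0$ there is $k_0=k_0(h,\varepsilon)$ such that, if $h(S)\le h$ and $k\ge k_0$, then*
$$\rho_k(S)\le k^{-1/(2+\varepsilon)}\qquad\text{and}\qquad R_k(S)\le(2+\varepsilon)\frac{\log n}{\log k}+1.$$

*Proof.* (a) Use the interval adversary with $P=S$. If the search takes $R$ rounds and $(k+1)^R<n+1$, then by (1) the earliest point $z$ is unprobed. It lies in no shadow but its own, so all answers agree with $f_z$ and the search fails.

In the search of Theorem 1, each probe is followed by at most one two-way decision before the next probe is chosen. Hence the next $j$ probes always belong to a known set of at most $2^j-1$ points. Probing this whole set simulates $\lfloor\log_2(k+1)\rfloor$ sequential probes in one round.

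(b) Put $s=2^h$, so that $\sigma\le s$ by Theorem 2. Fix $\gamma$ with $1/(2+\varepsilon)<\gamma<1/2$. For an integer $r$, set
$$t=\lceil s\ln r\rceil,\qquad\theta=\frac{1+6ct}{\sqrt r}.$$
Choose $r=r(h,\varepsilon)$ so large that $\theta\le(2r)^{-\gamma}$.

Let $W\subseteq S$ have at least $2r$ points, and partition it as above. Consider the first $t$ steps of the search of Theorem 1, started with $V=W$. They leave at most $e^{-t/(2s)}|W|\le|W|/\sqrt r$ *survivors*.

Let $P(W)$ be the set of all points that these steps could probe, over all outcomes. Their binary decision tree has depth bounded in terms of $s$ and $t$. Hence $|P(W)|\le A$ for some $A=A(h,\varepsilon)$, and we may assume $A\ge2r$. Probing all of $P(W)$ at once lets us carry out the $t$ steps.

Call a class of $W$ *live* if it contains a survivor. Each of the at most $t$ discarded cones is a wedge, a ray or a point, and so is an intersection of at most three closed half-planes. A live class that is split by none of the boundary lines consists entirely of survivors. The total size of the live classes is therefore at most
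$$\frac{|W|}{\sqrt r}+3t\cdot c\sqrt r\cdot\frac{2|W|}{r}=\theta|W|.\tag{3}$$

Given $V\subseteq S$, partition it, then partition each class, and continue to depth
$$j=\Big\lfloor\frac{\log(k/A)}{\log(2r)}\Big\rfloor.$$
A set $W$ with fewer than $2r$ points is not partitioned further. For it we put $P(W)=W$, so that probing $P(W)$ discards all of it.

None of these sets depends on $f$. In a single round, probe $P(W)$ for every set $W$ at depth less than $j$. This takes at most $A(2r)^j\le k$ probes.

A point that is not discarded lies in a live class at each of the $j$ levels. By (3) and induction on the level, the number of such points is at most
$$\theta^j|V|\le(2rA/k)^{\gamma}|V|.$$
For $k\ge k_0(h,\varepsilon)$ this is at most $k^{-1/(2+\varepsilon)}|V|$. Repeating the round until no point remains gives the bound on $R_k(S)$. □

## 3 Conclusion and remarks

We have shown that every planar set with bounded holes can be searched as quickly as a line, up to a constant factor, for any number of simultaneous probes. Figure 1 collects the bounds.

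| Planar sets | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| every set | $R_1$ | $\sigma$ | $O(\sigma\log(2\sigma)\log n)$ |
| worst set with $h(S)\le h$, for $h\ge5$, $n\ge2^h$ | $R_1$ | $2^{h/2-3}\log_2n$ | $O(h2^h\log n)$ |
| every set with $h(S)\le h$, for $k\ge k_0(h,\varepsilon)$ | $R_k$ | $\frac{\log(n+1)}{\log(k+1)}$ | $(2+\varepsilon)\frac{\log n}{\log k}+1$ |

Figure 1: Numbers of probes and rounds.

The second family in Theorem 3 shows how much derivatives are worth on a finite set. It can be searched with $O(\log^2n)$ subgradient probes [4], but needs more than $n/2$ function values. Since $R_k\ge R_1/k$, the first family shows that the threshold $k_0$ must grow at least exponentially with $h$.

Randomization saves at most a polylogarithmic factor in the number of probes. Fix an ordering that needs $\sigma$ shadows. By Lovász's bound on fractional covers [12] and linear programming duality, some probability distribution on $S$ gives every shadow probability at most $(1+\ln n)/\sigma$. Draw $z$ from this distribution. By Observation 2, a search with $q$ probes succeeds on $f_z$ with probability at most $q(1+\ln n)/\sigma$.

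Part of the argument holds in any dimension $d$. In the proof of Theorem 2, write the cone $E$ generated by $H-x$ as an intersection of half-spaces $\{\ell_i\ge0\}$, and take $G_i=x+(E\cup\{\ell_i>0\})$. This bounds $\sigma(S)$ in terms of $h(S)$ and $d$ alone. The first part of the proof of Observation 3 then gives a balanced polytope. However, we used the plane to reduce its number of vertices and to find a local maximum quickly. We do not know whether bounded holes allow a logarithmic search when $d\ge3$.

Two constants also remain open in the plane. The base of the exponential in $h$ lies between $\sqrt2$ and $2$. For fixed $h$ and large $k$, the worst-case coefficient of $\log n/\log k$ lies asymptotically between 1 and 2.
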